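# Online Convex Optimization with Switching Costs and Local Feedback: Minimax Regret in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online convex optimization with squared-norm switching costs of weight $\lambda$, when the losses have total variation at most $V$. Known bounds that are linear in $V$ use the entire loss function in every round. We ask what is possible when the agent sees each loss only where it plays. For every fixed dimension $d\ne2$ and every norm, we prove that the minimax dynamic regret over $T$ rounds is, up to logarithmic factors,**

$$T^{\frac{d-1}{3d+1}}\,V^{\frac{2d+2}{3d+1}}+\lambda^{1/3}T^{1/3}V^{2/3}.$$

**The upper bound uses one exact loss value per round. The lower bound holds even if the agent sees each loss on a whole infinitesimal neighborhood of its decision. Thus gradients do not improve the rate, and local feedback acts as an additional squared switching cost of weight $(V/T)^{4/(3d+1)}$. In the plane we do not determine the exponent of $T$ in the first term, but we show that it lies between $1/41$ and $1/7$. Consequently, local feedback permits regret nearly linear in $V$ only in dimension one.**

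## I. Introduction

In online convex optimization with switching costs (SOCO), an agent chooses points $x_1,\dots,x_T$ in a convex set $\chi\subset\mathbb R^d$. It pays a convex loss $f_t(x_t)$, unknown at the time of the choice, and a penalty for moving. Its performance is measured by the universal dynamic regret against a sequence $u_0,\dots,u_T\in\chi$:

$$\mathrm{Regret}(u_{0:T})=\sum_{t=1}^T\big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|^2\big)-\sum_{t=1}^T\big(f_t(u_t)+\lambda\|u_t-u_{t-1}\|^2\big).$$

Liu, Li and Fang [1] sought guarantees that become small when the environment changes slowly, as measured by the function variation

$$V_f=\sum_{t=2}^T\max_{x\in\chi}|f_t(x)-f_{t-1}(x)|.$$

Their algorithm minimizes the last loss plus a regularizer, and they credit this implicit update for its advantage over gradient methods. The update requires the whole function $f_t$. A dispatcher or a cloud operator, however, may only measure the cost of the configuration it actually ran.

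This raises two questions. How much is access to the whole function worth? And how does the price of losing it compare with the price of switching? We answer both when the number of decision variables is fixed and the horizon is long.

### A. Contributions

Write

$$\alpha_d=\frac{d-1}{3d+1},\qquad \Lambda=\lambda^{1/3}T^{1/3}V^{2/3}.$$

- We give an algorithm, Median-Walk, that observes only $f_t(x_t)$. It has expected regret $\tilde O(T^{\alpha_d}V^{1-\alpha_d}+\Lambda)$ against every comparator sequence, for general Lipschitz convex losses (Theorem 1).
- We prove a matching lower bound for every $d\neq 2$. It applies to all randomized algorithms with local feedback, including exact gradients (Theorems 2 and 3).
- For $d=2$ we prove a lower bound of $\Omega(T^{1/41}V^{40/41}+\Lambda)$ by a separate construction (Theorem 4).

To our knowledge these rates are new even without switching costs. They concern information rather than computation: our algorithm is not computationally efficient. It also knows the budget $V$, and the losses are fixed in advance.

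### B. Related Work

We group earlier results by the feedback that the agent receives.

**Whole loss functions.** Without switching costs, playing the previous minimizer gives regret $O(1+V_f)$. Campolongo and Orabona [3] obtain this bound together with path-length bounds by implicit updates. They argue that gradients cannot achieve it, using a black-box lower bound that requires the dimension to grow with $T$. The algorithm of [1] adapts implicit updates to squared switching costs. Li and Li [7] obtain $O(\sqrt{TV_f})$ in a model with predictions and smooth, strongly convex losses.

**Gradients or values.** Besbes, Gur and Zeevi [2] show that $T^{2/3}V^{1/3}$ is the minimax rate with noisy gradients. Zhang et al. [4] attain this order, up to logarithms, without knowing $V$. Liu et al. [5] attain it, up to logarithms, from noisy values. The corresponding lower bounds rely on noise, so they leave exact feedback open. Yang et al. [6] treat exact gradients under a budget on the path length of the minimizers. Recent SOCO bounds [8], [9] depend on the path length of the comparator and do not exploit $V_f$.

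**Table I.** Regret for general convex losses with $V_f\le V$ in fixed dimension, omitting logarithms.

| Feedback | Source | Switching cost | Upper bound | Lower bound |
|---|---|---|---|---|
| whole function | [3], Theorem 2 | none | $V$ | $V$ |
| noisy gradient | [2] | none | $T^{2/3}V^{1/3}$ | same |
| noisy value | [5] | none | $T^{2/3}V^{1/3}$ | same |
| exact, local, $d\ne2$ | this paper | squared norm | $T^{\alpha_d}V^{1-\alpha_d}+\Lambda$ | same |
| exact, local, $d=2$ | this paper | squared norm | $T^{1/7}V^{6/7}+\Lambda$ | $T^{1/41}V^{40/41}+\Lambda$ |

### C. Preliminaries

Let $\|\cdot\|$ be any norm, for example an $\ell_p$ norm. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. Put

$$\mathrm{gap}_t(x)=f_t(x)-\min_\chi f_t.$$

*Assumption 1:*

- The set $\chi$ is compact and convex, has nonempty interior, and has diameter $1$ in $\|\cdot\|$.
- The losses are convex and $1$-Lipschitz in $\|\cdot\|$. They are fixed before play begins and satisfy $V_f\le V$.
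- The agent knows $T\ge2$, $V\in[1,T]$ and $\lambda\in[0,1]$, and it chooses $x_0$.

An algorithm is *local* if, for each value of its random seed, its decision $x_t$ is unchanged when every $f_s$ with $s<t$ is replaced by a function agreeing with it on some neighborhood of $x_s$. This covers values, subgradients and higher derivatives.

Constants in upper bounds depend only on $d$. Constants in lower bounds may also depend on $\chi$ and the norm. A tilde hides powers of $\log T$.

For the algorithm we use John's theorem to choose affine coordinates with $B\subseteq\chi\subseteq dB$. In these coordinates $\|z\|\le|z|$. We also use the following classical result.

*Bronshtein's theorem [18]:* For $d\ge2$ and $0<w\le1$, the nonempty compact convex subsets of $dB$ have a $w$-net in Hausdorff distance whose log-cardinality is $O(w^{-(d-1)/2})$.

For $d=1$ the corresponding bound is plainly $O(\log(2/w))$.

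Let $\mathcal W=\{2^{-i}:0\le i\le\lfloor\log_2T\rfloor\}$. For $w\in\mathcal W$, take a $(w/2)$-net, enlarge each member by $(w/2)B$, and intersect it with $\chi$. This gives a finite family $\mathcal H_w$ of compact convex sets such that, for each $t$, some $K\in\mathcal H_w$ satisfies

$$\{\mathrm{gap}_t\le4w\}\subseteq K\subseteq\{\mathrm{gap}_t\le5w\}.\tag{1}$$

Define $E(w_0)=\max\{\ln(10|\mathcal H_w|):w\in\mathcal W,\ w\ge w_0\}$.

The theorems and lemmas are proved in the appendices.

## II. Main Results

Median-Walk maintains a base point $x$ and a scale $\Delta$. It explores by walking along a ray from $x$ until the observed loss crosses a threshold. The danger is that the last step may run into a steep part of the loss. To limit this overshoot, the algorithm keeps a distribution $p_w$ on each family $\mathcal H_w$. It slows down near the median prediction of where the ray leaves the sublevel set.

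The rays are chosen by a deterministic routine SEARCH, constructed in Lemma 2 of Appendix A. This routine asks at most $n=O(\log T)$ queries and has a tolerance $\xi=\xi(d)>0$. Set

$$\eta=\xi/4,\qquad \varepsilon=1/(6T),\qquad n'=\lceil2(2n+1)\ln T\rceil.$$

The only tuning parameter is an integer $k\ge2/\xi$.

**Algorithm 1: WALK$(x,a,\Delta,y)$**

1. Let $\bar\tau=\max\{\tau\le2:x+\tau y\in\chi\}$. For $s\in[0,1]$, put $z(s)=x+s\bar\tau y$ and $\theta(s)=a+\Delta(1-s\bar\tau)$.
2. Let $\mathrm{ex}(K)=\max\{s\in[0,1]:z(s)\in K\}$, with $\max\emptyset=0$. Let $m_w$ be a median of $\mathrm{ex}(K)$ under $p_w$, and let $M=\{0\}\cup\{m_w:w\in\mathcal W\}$.
3. Start from $s=0$, which counts as accepted. Repeatedly set
 $$s\leftarrow\min\{1,\ s+\max\{\mathrm{dist}(s,M),\varepsilon\}/k\}$$
 and play $z(s)$. Accept $s$ if the observed loss is at most $\theta(s)$. Stop at the first rejection, or when $s=1$ is accepted.
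4. Let $s_-$ be the last accepted parameter. Record the inequality "$f(z(s_-))\le\theta(s_-)$".
5. If $s_-=1$, return *success* when $\bar\tau=2$, and return the answer $1/\bar\tau$ otherwise.
6. Otherwise some $s_+$ was rejected, say in round $t$. Record "$f(z(s_+))\ge\theta(s_+)$". Define the *overshoot* $h=\max\{0,f_t(z(s_+))-a-\Delta\}$.
7. Update $p_w$ for every $w$ with $h>8w/k$, as follows. If $m_w\le s_-$, halve the weights of all $K$ with $\mathrm{ex}(K)\le m_w$. Otherwise halve those with $\mathrm{ex}(K)\ge m_w$. Normalize, then replace $p_w$ by $0.9\,p_w+0.1\cdot\text{uniform}$.
8. Return the answer $1/(s_+\bar\tau)$.

A walk takes at most

$$L=2(k+1)(|\mathcal W|+1)(\lceil\log_26T\rceil+1)=O(k\log^2T)$$

steps. To see this, classify each step by the point of $M$ nearest to its start, the side of that point, and the dyadic range of the distance, treating $[0,\varepsilon]$ as one range. Each class contains at most $k+1$ steps.

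Every walk occupies a *slot* of exactly $2L+1$ rounds. After stopping, the agent returns through the accepted points and waits at $x$.

**Algorithm 2: Median-Walk**

Start at an interior point $x=x_0$, with $\Delta=1$ and every $p_w$ uniform. Repeat the following *episode*.

1. Play $x$ and let $a$ be the observed loss. Start a new list of records with "$f(x)\le a$".
2. Run SEARCH, answering each query $y$ by WALK$(x,a,\Delta,y)$.
3. If a walk returns success, stop the search. Move in $k$ equal steps from $x$ to the new base point $(x+z(1))/2$. The episode is *successful*.
4. Otherwise perform $n'$ audits, each in its own slot. For each audit, draw a record uniformly and independently. Follow its walk to the last accepted point and wait there. Play the point named in the record in round $L+1$ of the slot, then return to $x$. (For the first record, stay at $x$.) The episode *fails* if some audit violates its record by more than $\eta\Delta$. Otherwise it *passes*.
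5. If the episode passed, set $\Delta\leftarrow\max\{\Delta/2,1/T\}$. Otherwise set $\Delta\leftarrow\min\{2\Delta,1\}$.

The base point always remains in the interior of $\chi$, so $\bar\tau>0$ in every walk.

*Theorem 1:* Under Assumption 1, Median-Walk with

$$k=\big\lceil\max\{2/\xi,\ (T/V)^{\alpha_d},\ (\lambda T/V)^{1/3}\}\big\rceil$$

satisfies

$$\mathbb E\sup_{u_{0:T}}\mathrm{Regret}(u_{0:T})=O\big((T^{\alpha_d}V^{1-\alpha_d}+\Lambda)\log^5T\big).$$

**Comparison with earlier methods.** Several components are borrowed. SEARCH is a version of the pyramid method of Nemirovski and Yudin [10], also used in [11]. Turning line searches into evaluations of a convex function follows Renegar's radial transformation [12]. Small steps as protection against overshoot appear in posted pricing [13]. Medians over nets at several scales, and their robust weighted versions, come from contextual search [14], [15]. The mixing step is fixed share [16], and randomized tests for change are familiar from non-stationary bandits [17].

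**Novelty of our analysis.** The key observation is that convexity turns a small overshoot into a large prediction error. Each step covers about a $1/k$ fraction of the distance to the nearest median. Hence an overshoot of order $w/k$ reveals on which side of $m_w$ the sublevel set of height about $w$ ends. That set stays essentially unchanged until the losses have varied by $w$, which is $k$ times the overshoot. During that time, a halving argument allows only $O(E(w))$ such events. This gives the following bound.

*Lemma 1:* For every integer $k\ge2/\xi$, Median-Walk satisfies $\|x_t-x_{t-1}\|\le1/k$ for all $t$. For every $w_0\in[1/T,1]$,

$$\mathbb E\sum_{t=1}^T\mathrm{gap}_t(x_t)=O\Big(kV\log^5T+\frac{w_0T}{k^2}\log^2T+\frac{E(w_0)V}{k}\log^3T\Big).$$

This holds for any finite families $\mathcal H_w$ of compact convex sets satisfying (1).

The three terms pay for slow movement, small overshoots and large overshoots, respectively.

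### A. Lower Bound

Both terms in Theorem 1 are necessary. The switching term is necessary under any feedback.

*Theorem 2:* Let $T\ge100$. For every randomized algorithm, even one that sees all of $f_t$ after round $t$, there are losses satisfying Assumption 1 and a comparator sequence with

$$\mathbb E\,\mathrm{Regret}(u_{0:T})=\Omega(V+\Lambda).$$

*Remark 1:* Theorems 1 and 6 of [1] state a bound that includes $O(V_f)$, and [1] concludes that bounded variation gives constant regret. Theorem 2 with $\lambda=1/2$ and $V=1$ gives $\Omega(T^{1/3})$. In its proof the comparator's path length is deterministic at every time, so knowing it does not help. That part of the bound in [1] therefore cannot hold with a constant independent of the horizon and the path length. We do not use it.

*Theorem 3:* Let $d\ge3$ and let $T$ be sufficiently large. For every randomized local algorithm, there are losses satisfying Assumption 1 and a comparator sequence with

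$$\mathbb E\,\mathrm{Regret}(u_{0:T})=\Omega\Big(\frac{T^{\alpha_d}V^{1-\alpha_d}}{\log^2T}+\Lambda\Big).$$

**Proof sketch of Theorem 3.** A bounded piece of a paraboloid has $N\asymp w^{-(d-1)/2}$ disjoint caps of height $w$, as in entropy lower bounds for convex sets [19]. We hide a steep wall in each cap. Since $V_f$ is measured in the supremum norm, redrawing all $N$ walls costs only $w$.

A gentle slope then draws the agent into each cap in turn. The agent must either advance slowly or risk hitting the wall. Rotating a linear slope from cap to cap would use too much variation. We instead build slopes from a dyadic hierarchy, whose coarse levels change rarely.

*Corollary 1:* For each fixed $d\ne2$, the minimax regret is

$$\tilde\Theta\big((\lambda+\lambda_d)^{1/3}\,T^{1/3}V^{2/3}\big),\qquad \lambda_d=(V/T)^{4/(3d+1)},$$

both with value feedback and with arbitrary local feedback.

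This follows from Theorems 1–3, since $\lambda_d^{1/3}T^{1/3}V^{2/3}=T^{\alpha_d}V^{1-\alpha_d}$ and $\alpha_1=0$.

## III. Extension: The Planar Case

The construction above gives no gain in the plane. There, the coarse levels of the hierarchy dominate the variation. One might therefore expect regret $\tilde O(V)$ when $\lambda=0$, as on the line. This is false.

*Theorem 4:* Let $d=2$ and let $T$ be sufficiently large. For every randomized local algorithm, there are losses satisfying Assumption 1 and a comparator sequence with

$$\mathbb E\,\mathrm{Regret}(u_{0:T})=\Omega\big(T^{1/41}V^{40/41}+\Lambda\big).$$

**Proof sketch of Theorem 4.** We give each wall a random direction as well as a random depth. We also add a narrow valley that jumps randomly across the active cap. Exploring outside the valley is expensive. Exploring inside it is slow, because a short advance along a new line rules out only a small range of wall directions.

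Theorems 1, 3 and 4 show that, for $\lambda=0$, a local algorithm can guarantee $\tilde O(V)$ for all $T$ and $V$ if and only if $d=1$. In the plane our bounds match whenever $\lambda\ge(V/T)^{4/7}$, and also for every constant $\lambda>0$, which is the setting of [1]. The exact planar rate for smaller $\lambda$ remains open.

## IV. Applications

We describe consequences for two scenarios considered in [1]. We report no numerical experiments.

**Cloud Resource Allocation.** Suppose that an operator provisions computing, storage and network capacity, so $d=3$, and observes only the realized cost. The optimal worst-case regret is $\tilde\Theta(T^{1/5}V^{4/5}+\Lambda)$. Measuring marginal costs does not improve this rate. Reconfiguration costs affect it only when $\lambda$ exceeds $(V/T)^{2/5}$.

**Economic Dispatch.** By Lemma 1, the algorithm obeys the hard ramp limit $1/k$. Generation costs are also often modeled as piecewise linear, and this structure improves the rate.

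*Corollary 2:* Suppose each $f_t$ is a maximum of at most $m$ affine $1$-Lipschitz functions, where $m$ is known. Then value feedback suffices for expected regret $\tilde O(\sqrt m\,V+\Lambda)$ in every fixed dimension.

*Proof:* Subtract the minimum of $f_t$ and discard pieces that are nowhere active. The remaining pieces take values in $[-1,1]$ on $\chi\supseteq B$. Rounding their coefficients gives a $(w/4)$-net in the supremum norm of log-cardinality $O(m\log(2/w))$. The sets $\{F\le\min F+4.5w\}$, for $F$ in this net, satisfy (1). Apply Lemma 1 with $w_0=1/T$ and $k=\lceil\max\{2/\xi,\sqrt m,(\lambda T/V)^{1/3}\}\rceil$. ∎

## Appendix A: Proofs of Lemma 1 and Theorem 1

### 1. The search routine

We use the shallow-cut lemma [20, Section 3.3]: for a unit vector $\nu$, the set $\{y\in B:\langle\nu,y\rangle\le1/(2d)\}$ lies in an ellipsoid of volume at most $c_d\,\mathrm{vol}B$, where $c_d<1$.

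*Lemma 2:* There are $\xi=\xi(d)\in(0,1/100]$ and a deterministic routine SEARCH with the following properties. It asks at most $n=O(\log T)$ queries $y\in\mathbb R^d$, whatever positive answers $\hat\gamma(y)$ it receives. Suppose that all answers are at least $1/2$, and that a convex function $\gamma:\mathbb R^d\to(0,\infty)$ satisfies $e^{-\xi}\le\hat\gamma/\gamma\le e^\xi$ at every query. Then

$$S=\{y\in dB:\gamma(y)\le1/4\}$$

has volume less than $(4T)^{-d}\,\mathrm{vol}B$.

*Proof:* Put

$$\rho=\frac1{4d},\quad \sigma=\frac1{4d^{3/2}},\quad m=\lceil2\sigma^{-2}\ln(4d)\rceil,\quad \zeta=\frac1{64d^{3/2}},\quad \xi=\frac{\zeta}{2(m+1)}.$$

The routine maintains an ellipsoid, initially $dB$. We describe one stage in coordinates where this ellipsoid is $B$.

Query $0$ and the points $\pm\rho e_i$. Let $z_0$ be the one among $\pm\rho e_i$ with the largest answer. Given $z_j$, let $\nu=z_j/|z_j|$ and let $b_1,\dots,b_{d-1}$ be an orthonormal basis of $\nu^\perp$. Query the points

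$$p=(1-\sigma^2)z_j+\sigma|z_j|b,\qquad b\in\{0,\pm b_1,\dots,\pm b_{d-1}\}.$$

If some $p$ has $\hat\gamma(p)\ge e^{-2\xi}\hat\gamma(z_j)$, take it as $z_{j+1}$. Otherwise make the shallow cut with normal $\nu$ and begin a new stage. The routine halts if a stage reaches $z_m$, or if the volume of the ellipsoid in the original coordinates falls below $(4T)^{-d}\mathrm{vol}B$. There are $O(\log T)$ stages of $O(1)$ queries each.

*Cuts preserve $S$.* At a cut, $\gamma(p)<\gamma(z_j)$ for every $p$. A subgradient $g$ at $z_j$ therefore satisfies $g_0:=\langle g,\nu\rangle>0$ and $|\langle g,b_i\rangle|<\sigma g_0$ for all $i$. For $y\in S\subseteq B$ we have $\gamma(y)\le1/4<\gamma(z_j)$, so $\langle g,y-z_j\rangle<0$. Hence

$$\langle\nu,y\rangle<|z_j|+\sigma\sqrt d\le1/(2d).$$

Here $|z_j|\le\rho$ because $|z_{j+1}|^2\le(1-\sigma^2/2)|z_j|^2$.

*If $z_m$ is reached, then $S$ is empty.* The same contraction gives $|z_m|\le\rho/(2\sqrt d)$. Thus $2z_m$ lies in the convex hull of the points $\pm\rho e_i$. Let $\Gamma=\max_i\gamma(\pm\rho e_i)$. Then

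$$(1-\zeta)\Gamma\le e^{-2(m+1)\xi}\,\Gamma\le\gamma(z_m)\le\tfrac12(\gamma(0)+\Gamma).$$

It follows that $\Gamma-\gamma(0)\le4\zeta\gamma(0)$. A subgradient at $0$ therefore has norm at most $4\zeta\sqrt d\,\gamma(0)/\rho=\gamma(0)/4$. So $\gamma\ge\frac34\gamma(0)\ge\frac38e^{-\xi}>\frac14$ on the current ellipsoid, which contains $S$. ∎

### 2. The records certify near-optimality

*Lemma 3:* Suppose the search in an episode ends without success. If a convex $1$-Lipschitz function $f$ satisfies every record to within $\eta\Delta$, then $f(x)-\min_\chi f\le5\Delta$.

*Proof:* Define

$$\varphi(z,\tau)=f(x+z)-a-\Delta+\Delta\tau,\qquad \mathcal C=\{(z,\tau):x+z\in\chi,\ \varphi(z,\tau)\le\eta\Delta\}.$$

The first record gives $\varphi(0,0)\le-(1-\eta)\Delta$. Since $x$ is interior, the closed convex set $\mathcal C$ contains a neighborhood of the origin. Let

$$\tau^*(y)=\max\{\tau:(\tau y,\tau)\in\mathcal C\}\in(0,\infty).$$

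Then $\gamma(y)=1/\tau^*(y)$ is the gauge of $\mathcal C$ at $(y,1)$, so $\gamma$ is convex. All answers are at least $1/2$. We check that they approximate $\gamma$.

If a walk has no rejection, then $\bar\tau<2$ is the parameter at which the ray leaves $\chi$. Its record gives $\tau^*(y)=\bar\tau$, so the answer is exact.

Otherwise put $\hat\tau=s_+\bar\tau$ and $\psi(\tau)=\varphi(\tau y,\tau)$. The records give

$$\tau^*(y)\ge s_-\bar\tau,\qquad \psi(\hat\tau)\ge-\eta\Delta,\qquad \psi(\hat\tau)-\psi(0)\ge(1-2\eta)\Delta.$$

By convexity, the last two inequalities imply $\tau^*(y)\le\hat\tau/(1-2\eta)$.

By Lipschitz continuity, $\Delta/2\le\psi(\hat\tau)-\psi(0)\le3s_+$. Since $\Delta\ge1/T$, this gives $s_+\ge\varepsilon$. As $0\in M$, we get $s_+-s_-\le\max\{s_-,\varepsilon\}/k\le s_+/k$. Hence $\tau^*(y)\ge(1-1/k)\hat\tau$.

Both $1-2\eta$ and $1-1/k$ are at least $e^{-\xi}$, so Lemma 2 applies to $\gamma$.

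Now suppose that $f(x)-f(x^*)>5\Delta$ for a minimizer $x^*$. Then $f(x^*)<a-4\Delta$. Every $z\in x^*+\Delta(\chi-x^*)$ satisfies $f(z)\le a-3\Delta$, and therefore $\gamma((z-x)/4)\le1/4$. These points $(z-x)/4$ lie in $dB$ and fill a volume of at least $(4T)^{-d}\mathrm{vol}B$. This contradicts Lemma 2. ∎

### 3. Charging episodes to the variation

Set $f_t=f_T$ for $t>T$, and let the last episode finish. For episode $e$, let $t_e$ be its first round and $\Delta_e$ its scale. Let $g_e$ be the gap of its base point in round $t_e$. Put

$$\delta_e=\sum_{t=t_e+1}^{t_{e+1}}\max_\chi|f_t-f_{t-1}|,\qquad b_e=g_e+\Delta_e+\delta_e,\qquad \Sigma=\sum_eb_e.$$

*Lemma 4:* With probability at least $1-1/T$, we have $\Sigma=O(V\log T)$.

*Proof:* Condition on the history up to the end of an unsuccessful search. The records and the $n'$ audit rounds are then fixed, and so are the losses in those rounds. Suppose each of these losses violates some record by more than $\eta\Delta$. Then the episode passes with probability at most $(1-1/(2n+1))^{n'}\le T^{-2}$.

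There are at most $T$ episodes. So with probability at least $1-1/T$, every passed episode contains a round whose loss satisfies the hypothesis of Lemma 3. On this event, every passed episode satisfies

$$g_e\le5\Delta_e+2\delta_e.\tag{2}$$

Inequality (2) also holds whenever $\Delta_e=1$.

In a successful episode, $f_{t_e}(z(1))\le a-\Delta_e+\delta_e$. Convexity then gives $g_{e+1}\le g_e-\Delta_e/2+3\delta_e$. In any other episode, $g_{e+1}\le g_e+2\delta_e$. Telescoping shows that the scales of successful episodes sum to at most $2+6V$.

Each record holds exactly for some loss in its episode. A failed episode therefore has $\delta_e>\eta\Delta_e$, so the scales of failed episodes sum to at most $V/\eta$.

A passed episode lowers the scale by at least $\Delta_e/2-1/T$. Any other episode raises it by at most $\Delta_e$. Telescoping again gives $\sum_e\Delta_e=O(V)$.

Finally, let $J=\lceil\log_2T\rceil$. The first scale is $1$, and $J$ consecutive doublings restore the scale to $1$. So every $e$ has an episode $e'\in[e-J,e]$ satisfying (2). Hence

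$$g_e\le5\sum_{i=\max\{1,e-J\}}^{e}(\Delta_i+\delta_i).$$

Summing over $e$ completes the proof. ∎

### 4. Counting overshoots

Fix an episode $e$ and a round $t$ in it. By convexity, every point $z$ between the base point and an accepted point satisfies

$$f_t(z)\le a+\Delta_e+\delta_e,\qquad \mathrm{gap}_t(z)\le2b_e.\tag{3}$$

A rejected point with overshoot $h$ has gap at most $2b_e+h$ throughout the episode. If $h>0$ and the rejection occurs in round $t$, then (3) also gives

$$h-\delta_e\le f_t(z(s_+))-f_t(z(s_-))\le s_+-s_-\le1/k.\tag{4}$$

*Lemma 5:* The number $U_w$ of updates of $p_w$ satisfies

$$U_w\le\frac{12E(w)V+6nk\Sigma}{w}.$$

*Proof:* Greedily divide time into maximal intervals with internal variation at most $w$, and call them *periods*. There are at most $1+V/w\le2V/w$ periods. For each period, choose $K^*\in\mathcal H_w$ satisfying (1) in its first round. Every round $t$ of the period then satisfies

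$$\{\mathrm{gap}_t\le2w\}\subseteq K^*\subseteq\{\mathrm{gap}_t\le7w\}.\tag{5}$$

Assign each update to the period containing its rejection round $t$. Call the update *good* if its episode has $b_e\le w/k$, and *bad* otherwise. There are at most $nk\Sigma/w$ bad updates in total.

We claim that a good update does not halve the weight of $K^*$. Put $\phi(s)=\mathrm{gap}_t(z(s))$, which is convex and nonnegative. By (3) and (5), $\mathrm{ex}(K^*)\ge s_-$. Since $h>8w/k$, (4) gives

$$s_+-s_-\ge\phi(s_+)-\phi(s_-)>7w/k>\varepsilon/k.$$

The step rule therefore forces $|s_--m_w|\ge k(s_+-s_-)>0$. There are two cases.

- If $m_w<s_-$, then $\mathrm{ex}(K^*)>m_w$, so $K^*$ is not halved.
- If $m_w>s_-$, then for every $s\ge m_w$ convexity gives $\phi(s)\ge k(\phi(s_+)-\phi(s_-))>7w$. By (5), $\mathrm{ex}(K^*)<m_w$, so again $K^*$ is not halved.

Each update halves sets of total weight at least $1/2$. A good update thus multiplies $p_w(K^*)$ by at least $0.9\cdot\frac43=1.2$. A bad update multiplies it by at least $0.45$. The weight always lies in $[1/(10|\mathcal H_w|),1]$. Within a period, therefore,

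$$\#\text{good}\cdot\ln1.2\le E(w)+\#\text{bad}\cdot\ln(1/0.45).$$

The period contains at most $6E(w)+6\,\#\text{bad}$ updates. Summing over periods proves the lemma. ∎

### 5. Completing the proofs

*Proof of Lemma 1:* The bound on each movement is immediate from the algorithm.

Every overshoot in episode $e$ satisfies

$$h\le\delta_e+\frac{16w_0}k+\sum_{w\in\mathcal W,\ w\ge w_0}\frac{16w}k\,\mathbf 1\{h>8w/k\}.$$

Indeed, if $h>16w_0/k$, consider the largest $w$ whose indicator is nonzero. Either $h\le16w/k$, or $w=1$ and (4) applies.

There are at most $T/k+n$ calls to WALK, because each occupies at least $k$ rounds. Lemma 5 therefore gives

$$\sum h=O\Big(\frac{w_0T}{k^2}+n+|\mathcal W|\Big(\frac{E(w_0)V}k+n\Sigma\Big)\Big).$$

An episode lasts $O(k\log^4T)$ rounds. Each rejected point is played once in its walk and at most $n'=O(\log^2T)$ times in audits. All other rounds are covered by (3). Hence

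$$\sum_t\mathrm{gap}_t(x_t)\le O(k\log^4T)\,\Sigma+(1+n')\sum h.$$

Now apply Lemma 4. Its exceptional event contributes at most $1$ to the expectation, since every gap is at most $1$. ∎

*Proof of Theorem 1:* Against any comparator, the regret is at most $\sum_t\mathrm{gap}_t(x_t)+\lambda T/k^2$. Let $\kappa=(T/V)^{\alpha_d}\le k$ and $w_0=(V/T)^{4/(3d+1)}\in[1/T,1]$. Then

$$E(w_0)=O(\kappa^2\log T),\qquad w_0T/\kappa^2=\kappa V.$$

Also $kV=O(\kappa V+\Lambda)$ and $\lambda T/k^2\le\Lambda$. Substituting in Lemma 1 proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Choose $x^+,x^-\in\chi$ at distance $1$. A norming functional gives a $1$-Lipschitz affine map $\psi:\chi\to[-1/2,1/2]$ with $\psi(x^\pm)=\pm1/2$.

Divide time into blocks of $9m$ rounds. In each block, the first $8m$ losses are zero. The last $m$ losses equal $\epsilon\sigma\psi$, where $\sigma$ is a fresh uniform sign and $\epsilon\le1$. Losses after the last full block are zero. Each block contributes at most $\epsilon$ to $V_f$.

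The comparator starts at $x^+$. During the first $8m$ rounds of each block, it moves at constant speed to the midpoint of $x^+$ and $x^-$, and then to the better endpoint. Its cost per block is $\lambda/(8m)-\epsilon m/2$.

The agent's decision in the first nonzero round of a block is independent of $\sigma$. Let $P$ be the distance it travels between that round and the end of the block. Its expected cost in the block is at least

$$\mathbb E\big[-\epsilon(m-1)P+\lambda P^2/m\big].$$

*Case $\lambda T\ge V$.* Take $m=\lceil(\lambda T/V)^{1/3}\rceil$ and $\epsilon=\lambda/m^2$. Then $9m\le T$ and $V_f\le V$. The agent's expected cost per block is at least $-\epsilon^2m^3/(4\lambda)=-\lambda/(4m)$. Its expected regret is thus at least $\lambda/(8m)$ per block. The total is $\Omega(\lambda T/m^2)=\Omega(\Lambda)$, and here $\Lambda\ge V$.

*Case $\lambda T<V$.* Take $m=1$ and $\epsilon=V/T>\lambda$. The expected regret per block is at least $3\epsilon/8$. The total is $\Omega(V)$, and here $V>\Lambda$.

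In both cases some choice of signs attains the bound. ∎

## Appendix C: Proof of Theorem 3

### 1. Reduction to a bound on the gaps

For every admissible loss sequence, some comparator has total cost at most $\sum_t\min f_t+3\Lambda$. For $\lambda=0$, take the minimizers. For $\lambda>0$, let $m=\lceil(\lambda T/V)^{1/3}\rceil$. Interpolate linearly between minimizers of $f_1,f_{m+1},f_{2m+1},\dots$, with $u_0=u_1$ and $f_t=f_T$ for $t>T$. By convexity, the gaps of this sequence sum to at most $2(m-1)V\le2\Lambda$. Its switching cost is at most $\lambda T/m^2\le\Lambda$.

Suppose that every local algorithm can be forced to have $\mathbb E\sum_t\mathrm{gap}_t(x_t)\ge G$. Its worst-case regret is then at least $G-3\Lambda$. By Theorem 2 it is also $\Omega(\Lambda)$, so it is $\Omega(G+\Lambda)$. It therefore suffices to bound the expected gaps from below, for random losses drawn before play begins.

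### 2. Walls

Choose affine coordinates with $2B\subseteq\chi$, and write $x=(v,r)\in\mathbb R^{d-1}\times\mathbb R$. For $b\in\mathbb R^{d-1}$ define

$$q(x)=r-|v|^2,\qquad \ell_b(x)=|v-b|^2+q(x),\qquad D_b(x)=|v-b|^2+\max\{q(x),0\}.$$

The function $q$ is concave and $\ell_b$ is affine. Also $D_b=\max\{\ell_b,|v-b|^2\}$ is convex.

A *wall* is an affine function $\theta-\ell_b$ with $\theta\ge0$. Each of our losses will be the maximum of $-2q$, a nonnegative convex function, and some walls. Since $-q\le\max\{0,-2q\}$, two facts follow.

- **(W1)** Adding the wall $\theta-\ell_b$ does not change the loss near $x$ if $|v-b|^2>\theta$ or $\ell_b(x)>\theta$.
- **(W2)** Adding any number of walls with $\theta\le\theta_0$ raises the loss by at most $\theta_0$.

The Lipschitz constants of our losses will be bounded in terms of $\chi$ and the norm. We rescale at the end.

### 3. Slopes with small total variation

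Fix $J\ge1$. Subdivide dyadically a cube in $\mathbb R^{d-1}$ that is centered at $0$ and has Euclidean diameter $1$. Let $A$ be the set of centers of the level-$J$ cubes. Put

$$N=|A|=2^{(d-1)J},\qquad w=4^{-J}/(9d).$$

Distinct points of $A$ are more than $3\sqrt w$ apart.

For $a\in A$, let $a_j$ be the center of its level-$j$ ancestor. With $\beta=1+1/J$, define

$$F_{a,j}=\beta^{J-j}(D_{a_j}-4^{-j})\ \ (0\le j<J),\qquad F_{a,J}=D_a,\qquad H_a=\max_{0\le j\le J}F_{a,j}.$$

The function $H_a$ is convex and $H_a\ge D_a$. Since $|a-a_j|^2+w\le4^{-j}$, we also have

$$H_a(a,|a|^2+\theta)=\theta\qquad(0\le\theta\le w).\tag{6}$$

Young's inequality gives $D_{a_j}\le\beta D_{a_{j-1}}+(J+1)4^{-j}$. Using $\beta^J\le3$, we obtain

$$F_{a,j}\le F_{a,j-1}+3(J+5)4^{-j}\qquad(1\le j\le J).$$

Suppose $a$ and $a'$ share their level-$i$ ancestor. Then $H_a$ and $H_{a'}$ both lie between $\max_{j\le i}F_{a,j}$ and that function plus $(J+5)4^{-i}$. Hence $|H_a-H_{a'}|\le(J+5)4^{-i}$ everywhere.

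List $A$ cyclically in depth-first order. At most $2^{(d-1)(i+1)}$ consecutive pairs have their deepest common ancestor at level $i$. Because $d\ge3$, the total variation of $H_a$ around the cycle is at most

$$4(J+5)\sum_{j=1}^J2^{(d-3)j}\le4J(J+5)2^{(d-3)J}=O(J^2Nw).\tag{7}$$

### 4. One epoch

Let $k=\lfloor\sqrt N\rfloor$ and $\epsilon=1/(8k^2)$. An *epoch* has one *phase* of $k$ rounds for each $a\in A$, in the order above.

At the start of each epoch, draw the walls independently. With probability $1/2$, site $a$ has no wall. Otherwise it has the wall $\theta_a-\ell_a$, with $\theta_a$ uniform on $[w/2,w]$. The loss in phase $a$ is

$$\max\{\epsilon H_a,\ -2q,\ \text{all walls present}\}.$$

By (7) and (W2), an epoch contributes $O(J^2w)$ to the variation. By (6), every loss has minimum at most $\epsilon w$. The minimum in phase $a$ is zero if site $a$ has no wall.

The zones $U_a=\{x:|v-a|^2\le w\}$ are disjoint. Let $Z_a$ be the sum of the gaps over those rounds of the epoch that lie in phase $a$ or have $x_t\in U_a$. Each round is counted at most twice in $\sum_aZ_a$. We claim that

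$$\mathbb EZ_a\ge w/(32k).\tag{8}$$

Fix the algorithm's seed and all randomness except the wall at $a$ in this epoch. Call the run in which this wall is absent the *reference run*. Call a round *deep* if $x_t\in U_a$ and $\ell_a(x_t)\le w/2$.

In the reference run, every counted round that is not deep has gap at least $\epsilon w/2$. In phase $a$, this holds because $D_a(x_t)\ge w/2$ and the minimum is zero. In another phase $a'$, it holds because $D_{a'}\ge4w$ on $U_a$. If there are at least $k$ such rounds, then $Z_a\ge w/(16k)$ in the reference run, and (8) follows.

Otherwise, since phase $a$ has $k$ rounds, the reference run has a deep round. Fewer than $k$ visits to $U_a$ precede the first deep round. Their values of $\ell_a$ divide $[w/2,w]$ into at most $k$ intervals $I$.

Now insert the wall. By (W1), the decisions agree with the reference run up to and including the first round with $x_t\in U_a$ and $\ell_a(x_t)\le\theta_a$. In that round, $\ell_a(x_t)$ is at most the left endpoint of the interval containing $\theta_a$. The loss there is at least $\theta_a-\ell_a(x_t)$, so its expectation is at least

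$$\frac2w\sum_I\frac{|I|^2}2\ge\frac w{4k}.$$

Subtracting the minimum, which is at most $\epsilon w\le w/(8k)$, leaves at least $w/(8k)$. The wall is present with probability $1/2$, so (8) holds in this case too.

The expected total gap in an epoch is therefore at least $Nw/(64k)$.

### 5. Choice of parameters

Let $J$ be the least positive integer with $2^{(3d+1)J/2}\ge T/V$. An epoch has length $Nk=O(T^{3(d-1)/(3d+1)})$, which is at most $T$ for large $T$. Run $\lfloor T/(Nk)\rfloor$ epochs, then repeat the last loss.

The total variation is

$$O\big(J^2wT/(Nk)\big)=O\big(J^2\,T\,2^{-(3d+1)J/2}\big)=O(J^2V).$$

The expected total gap is

$$\Omega(Tw/k^2)=\Omega\big(T\,2^{-(d+1)J}\big)=\Omega(T^{\alpha_d}V^{1-\alpha_d}).$$

Multiplying all losses by $c/J^2$, for a small constant $c>0$, enforces Assumption 1. Since $J=O(\log T)$, the theorem follows. ∎

## Appendix D: Proof of Theorem 4

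We use the reduction and notation of Appendix C.1–C.2, now with $v\in\mathbb R$.

### 1. Construction

For an integer $m\ge2$, put

$$N=m^{10},\quad \omega=\frac1{11N},\quad w=\omega^2,\quad \epsilon=m^{-20},\quad y=\frac1{4m^2},\quad \mu=48m^{-16}\omega.$$

The sites are $a=i/N$ for $1\le i\le N$. Their zones $U_a=\{x:|v-a|\le5\omega\}$ are disjoint.

An epoch has one phase for each site, in increasing order. A phase consists of $m^6$ *stays* of $m^5$ rounds each. All the following draws are independent.

- At the start of an epoch, site $a$ has no wall with probability $1/2$. Otherwise it has the wall $\theta-\ell_b$, where $b$ is uniform on $[a,a+\omega]$ and $\theta$ is uniform on $[9w,10w]$.
- For each stay of phase $a$, a valley position $c$ is drawn uniformly from $[a,a+\omega]$.

The loss in that stay is

$$\max\{\epsilon D_a,\ \mu|v-c|,\ -2q,\ \text{all walls present}\}.$$

By (W1), the wall at $a$ has no effect outside $U_a$. Evaluating at $(c,c^2+10w)$ shows that the minimum loss is at most $11\epsilon w$. If site $a$ has no wall, evaluating at $(c,c^2)$ shows that the minimum in phase $a$ is at most $\epsilon w$.

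An epoch contributes $O(w)$ to the variation. Redrawing the walls costs at most $10w$, by (W2). Since $|D_a-D_{a'}|=O(|a-a'|)$ on $\chi$, changing sites costs $O(\epsilon)=O(w)$ in total. Moving the valley costs $O(\mu(Nm^6\omega+1))=O(w)$.

### 2. Progress at one site

Fix a site $a$, and define $Z_a$ and the reference run as in Appendix C.4. Fix all randomness except the wall at $a$ and the valley positions in phase $a$ of this epoch.

For $b\in[a,a+\omega]$, use the reference run within the epoch to define

$$R_t(b)=\min\big(\{10w\}\cup\{\ell_b(x_s):s\le t,\ x_s\in U_a\}\big).$$

Put $\bar R_t=\max\{R_t,9w\}$ and $\pi_t=(\bar R_{t-1}-\bar R_t)/w$. Thus $\pi_t(b)$ is the fraction of possible wall depths that are first reached in round $t$.

Take $b$ uniform and independent of the reference run. Define

$$\Phi=m^9\,\mathbb E\sum_t\pi_t(b)^2,\qquad \Psi=\frac{m^9}{w}\,\mathbb E[Z_a\mid\text{no wall at }a].$$

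Suppose the wall is present and $\bar R_t(b)\le\theta<\bar R_{t-1}(b)$. By (W1), the decisions agree with the reference run through round $t$. The loss in round $t$ is at least $\theta-\bar R_t(b)$. Integrating over $\theta$ gives

$$\mathbb E[Z_a\mid\text{wall at }a]\ge w\,(m^{-9}\Phi/2-11\epsilon).\tag{9}$$

Next consider the reference run. Suppose some round of phase $a$ has $D_a(x_t)\le4w$. Then $x_t\in U_a$, and $\ell_b(x_t)\le(\sqrt{D_a(x_t)}+\omega)^2\le9w$ for every $b$. Hence $\sum_t\pi_t(b)=1$. If there is no such round, then $Z_a\ge3\epsilon wm^{11}=3wm^{-9}$. By Markov's inequality,

$$\mathbb E\sum_t\pi_t(b)\ge1-\Psi/3.\tag{10}$$

We now bound this progress from above. Call a round *cheap* if it lies in phase $a$ and $|v_t-c|\le y\omega$. Call every other visit to $U_a$ *costly*.

**Costly rounds.** Each has gap at least $\mu y\omega-11\epsilon w\ge wm^{-18}$. Their expected number is therefore at most $m^9\Psi$. By Cauchy–Schwarz,

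$$\mathbb E\sum_{t\text{ costly}}\pi_t(b)\le\sqrt{\Phi\Psi}.\tag{11}$$

**Cheap rounds.** Fix a stay of phase $a$, with valley position $c$. Let $R$ be the envelope $R_t$ just before the stay. Let $\tilde R(b)$ be the minimum of $\ell_b(x_t)$ over the cheap rounds of the stay, or $+\infty$ if there are none. We claim that

$$\Pr\big[0<R(b)-\tilde R(b)\le y^2w\big]\le5y.\tag{12}$$

The function $R(b)-b^2$ is a minimum of concave functions. Hence $o(b)=b-R'(b)/2$, defined using right derivatives, is nondecreasing. The position $c$ is independent of $R$ and $b$, so

$$\Pr\big[|o(b)-c|\le2y\omega\big]\le4y.$$

Now fix the run, and suppose the stay has a cheap round. Then $b-\tilde R'(b)/2$ is the $v$-coordinate of a cheap point, so it is within $y\omega$ of $c$. On the interval where $o<c-2y\omega$, we therefore have $(R-\tilde R)'\ge2y\omega$. On the interval where $o>c+2y\omega$, we have $(R-\tilde R)'\le-2y\omega$. In each of these intervals, the values of $b$ in the event (12) have total length at most $y^2w/(2y\omega)=y\omega/2$. Together they add probability at most $y$, which proves (12).

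Let $\Pi$ be the sum of $\pi_t(b)$ over all rounds of the stay. If $\Pi>y^2$, the cheap rounds contribute at most

$$\Pi\le\Pi^2/y^2\le m^5y^{-2}\sum_{t\text{ in the stay}}\pi_t(b)^2.$$

If $\Pi\le y^2$, they contribute at most $y^2$, and a positive contribution requires one of two events. Either $R_t(b)$ first falls to $9w$ or below during this stay, which happens at most once for each $b$. Or the envelope stays above $9w$, in which case $0<R(b)-\tilde R(b)\le w\Pi$ and the event in (12) occurs.

Summing over the $m^6$ stays gives

$$\mathbb E\sum_{t\text{ cheap}}\pi_t(b)\le16\Phi+y^2+5m^6y^3\le16\Phi+\tfrac14.\tag{13}$$

### 3. Conclusion

Combining (10), (11) and (13) yields

$$\tfrac34\le\Psi/3+\sqrt{\Phi\Psi}+16\Phi.$$

Hence $\max\{\Phi,\Psi\}\ge1/24$. By (9), the definition of $\Psi$, and $m\ge2$, it follows that $\mathbb EZ_a\ge wm^{-9}/200$.

Each round is counted at most twice in $\sum_aZ_a$. An epoch therefore has expected total gap at least $mw/400$. Its length is $m^{21}$ and its variation is $O(w)$, where $w=m^{-20}/121$.

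Take $m=\max\{2,\lceil(T/V)^{1/41}\rceil\}$, so that $m^{21}\le T$ for large $T$. Run $\lfloor T/m^{21}\rfloor$ epochs, then repeat the last loss. The variation is $O(Tm^{-41})=O(V)$. The expected total gap is

$$\Omega(Tm^{-40})=\Omega(T^{1/41}V^{40/41}).$$

Rescaling the losses by a constant and applying Appendix C.1 completes the proof. ∎
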